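# A SHARP CONVERGENCE CONDITION FOR ILL-POSED VECTOR OPTIMIZATION ON ENRICHED FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin approximations of the Browder–Tikhonov method for a common minimizer of Gâteaux differentiable convex functionals. The space is separable, reflexive, smooth and strictly convex, and has the Kadec–Klee property. The known convergence theorem requires that the noise level $h$ and the approximation error $\gamma_n$ of the unknown solution be $o(\alpha)$, where $\alpha$ is the regularization parameter. Keeping $h=o(\alpha)$, we enlarge the trial space using $m$ evaluations of the perturbed derivatives, and show that $\gamma_n\tau_m=o(\alpha)$ suffices. Here $\tau_m\le\tau_0=1$ depends only on the space, and is of order $m^{-1/\max\{2,p\}}$ in $L^p$, $1<p<\infty$. Under any weaker bound on $\gamma_n$, every deterministic enlargement of a priori bounded dimension fails for some problem, along a subsequence on which that bound holds. Hence convergence can be guaranteed without information on the solution exactly when $\tau_m=O(\alpha)$. In uniformly convex spaces of power type we also treat Hölder continuous derivatives, and obtain rates under a source condition and a local Lipschitz bound. An application to convex inequalities is given.

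## 1. INTRODUCTION

Let $X$ be a real, infinite-dimensional, reflexive Banach space. We suppose that $X$ and $X^*$ are strictly convex, and that $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$ (the Kadec–Klee property). The normalized duality mapping $U$, which is the derivative of $\frac12\|\cdot\|^2$, is then a bijection, and $U^{-1}$ is the duality mapping of $X^*$. Let $\varphi_0,\dots,\varphi_N:X\to\mathbb R$ be lower semicontinuous convex functionals with Gâteaux derivatives $A_j$. Such functionals are locally Lipschitz, and the $A_j$ are monotone and hemicontinuous.

We consider the problem of finding $x\in X$ with
$$\varphi_j(x)=\inf_X\varphi_j,\qquad j=0,\dots,N.\tag{1.1}$$
Its solution set $Q$ is assumed nonempty, and $u$ denotes the element of $Q$ of least norm. The data are monotone hemicontinuous operators $A_j^h$ with
$$\|A_j^h(x)-A_j(x)\|\le hg(\|x\|),\qquad x\in X,\tag{1.2}$$
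where $g$ is bounded on bounded sets. Enlarging $g$, we take it nondecreasing and $\ge1$. Buong [5] regularized (1.1) by the operator
$$B=\sum_{j=0}^N\alpha^{\lambda_j}A_j^h+\alpha U,\qquad 0=\lambda_0<\dots<\lambda_N<1,\quad 0<\alpha\le1.$$
It is strictly monotone and coercive, so on every finite-dimensional subspace $V$ there is exactly one solution of
$$x\in V,\qquad\langle B(x),v\rangle=0\quad\forall v\in V.\tag{1.3}$$
Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces with dense union, and set $\gamma_n=\operatorname{dist}(u,X_n)$.

Thuy and Buong [19, Theorem 1] proved that the solutions of (1.3) with $V=X_n$ tend to $u$ if $h/\alpha\to0$ and $\|x-P_nx\|/\alpha\to0$ for $x\in Q$, where $P_n$ is a norm-one projection onto $X_n$. They assume
$$\langle U(x)-U(y),x-y\rangle\ge m_U\|x-y\|^s,\qquad m_U>0,\ s\ge2,\tag{1.4}$$
and their proof uses a Lipschitz bound for $A_j$ at the points of $Q$. The choice of $\alpha$ for such systems was studied further in [6]. Similar couplings of $\alpha$ with the approximation error are used for discretized Tikhonov functionals (see [2]). Since $u$ is unknown, these conditions cannot be checked without extra information. We ask how far they can be weakened, in the same equation (1.3), when $X_n$ may be enlarged after $m$ evaluations of the data.

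The answer depends on the following constants. A *strategy* $Z$ of length $m$ prescribes subspaces $Z_0,Z_1(f_0),\dots,Z_m(f_0,\dots,f_{m-1})$ of $X$, of uniformly bounded finite dimension. A *play* is a sequence $f_0,\dots,f_m\in X^*$ with $\|f_k\|\le1$ and $f_k\in Z_k^\perp$. Set
$$\tau(Z)=\sup_{\text{plays}}\operatorname{dist}\big(0,\operatorname{conv}\{f_0,\dots,f_m\}\big),\qquad\tau_m=\inf_Z\tau(Z).$$
Clearly $\tau_m\le\tau_0=1$. The *standard strategy* is $Z_0=\{0\}$, $Z_k=\operatorname{span}\{U^{-1}(f_0+\dots+f_{k-1})\}$.

For $\alpha\to0$ and $h/\alpha\to0$, we prove that
$$\gamma_n\tau_m/\alpha\to0$$
suffices for convergence (Theorem 1) and cannot be weakened in the sense of Theorem 3. The case $m=0$ contains the theorem of [19], without projections, (1.4) or the Lipschitz bound.

Some further results use (1.4), always *on the unit ball only*, or the condition
$$\|A_j(x)-A_j(y)\|\le L\|x-y\|^{\kappa-1},\qquad 1<\kappa\le2,\quad j=0,\dots,N.\tag{1.5}$$
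We write $s'=s/(s-1)$ and $q=\kappa-1+\kappa/s$. The space $L^p(0,1)$, $1<p<\infty$, satisfies (1.4) with $s=\max\{2,p\}$ (see [3]). It also has $\ell_s$ as a complemented subspace, hence as a quotient.

## 2. MAIN RESULT

Fix a strategy $Z$ of length $m\ge0$ and a radius $R$. Put $K=\{x:\|x\|\le R\}$ and $\mu=(N+1)hg(R)$.

**The rule.** Start from $y_{-1}=0$, $r_{-1}=0$. For $k=0,\dots,m$ set
$$V_k=X_n+Z_k(f_0,\dots,f_{k-1})+\operatorname{span}\{y_{k-1},U^{-1}r_{k-1}\}$$
and find $y_k\in V_k\cap K$ such that
$$\langle B(y_k),v-y_k\rangle+\mu\|v-y_{k-1}\|-\mu\|y_k-y_{k-1}\|\ge0\quad\forall v\in V_k\cap K.\tag{2.1}$$
Choose $\xi_k,\nu_k\in X^*$ with
$$r_k:=B(y_k)+\xi_k+\nu_k\in V_k^\perp,\qquad\|\xi_k\|\le\mu,\qquad\langle\nu_k,y_k\rangle=R\|\nu_k\|.\tag{2.2}$$
Put $f_k=r_k/\|r_k\|$, or $f_k=0$ if $r_k=0$. The output $x^h_{\alpha,n,m}$ is the solution of (1.3) with $V=V_m$.

Inequality (2.1) is a monotone variational inequality on a compact convex set, so it is solvable [10, Ch. II]. Since $0\in V_k\cap\operatorname{int}K$, the sum rule for subdifferentials gives (2.2). The output uses $m$ evaluations of $B$ in $X^*$, because $y_m$ and $r_m$ are needed only in the proofs. For the standard strategy, $\dim V_k\le\dim X_n+3$, and $m=0$ gives exactly the approximation of [19].

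Limits are taken along any sequence of parameters such that
$$\alpha\to0,\qquad\mu/\alpha\to0,\qquad R\ge\|u\|+1.\tag{2.3}$$
If $\alpha\to0$ and $h/\alpha\to0$, this is achieved eventually, without knowing $u$, by letting $R\to\infty$ slowly enough.

**Theorem 1.** *Assume (2.3) and put $\delta=\gamma_n\tau(Z)$. Then $x^h_{\alpha,n,m}\to u$ in each of the following cases:*

*(a) $\delta/\alpha\to0$;*

*(b) the $\varphi_j$ are Fréchet differentiable at $u$, and $\delta=O(\alpha)$;*

*(c) $\|A_j(x)\|\le L\|x-u\|$ near $u$ for all $j$, and $\delta^2/\alpha\to0$.*

*In particular, if $n\to\infty$ and $Z$ is chosen with $\tau(Z)\le\tau_m+\alpha$, then $\gamma_n\tau_m/\alpha\to0$ suffices.*

*Proof.* Set
$$F(x)=\sum_j\alpha^{\lambda_j}\big(\varphi_j(x)-\varphi_j(u)\big)+\frac\alpha2\big(\|x\|^2-\|u\|^2\big).$$
Then $F(u)=0$ and $\|B-F'\|\le\mu$ on $K$. With $D(v,y)=\frac12\|v\|^2-\langle U(y),v\rangle+\frac12\|y\|^2$, convexity gives
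$$F(v)\ge F(y)+\langle F'(y),v-y\rangle+\alpha D(v,y).\tag{2.4}$$
Define
$$\varepsilon=\sup\{18\mu\|v-y\|-\alpha D(v,y):\ y\in K,\ \|v\|\le\|u\|+1\}.$$
We have $D(v,y)\ge\frac12(\|y\|-\|v\|)^2$ and $\|v-y\|\le2\|v\|+(\|y\|-\|v\|)$. Hence
$$0\le\varepsilon\le36\mu(\|u\|+1)+162\mu^2/\alpha=o(\alpha).$$

Taking $v=y_{k-1}$ in (2.1), we obtain
$$\langle F'(y_k),y_{k-1}-y_k\rangle\ge0,\qquad\text{so}\quad F(y_k)\le F(y_{k-1}).\tag{2.5}$$
By (2.2), $\|F'(y_k)-r_k+\nu_k\|\le2\mu$ and $\langle r_k,y_k\rangle=0$. Thus (2.4) yields, for $\|v\|\le\|u\|+1$,
$$F(y_k)+(R-\|v\|)\|\nu_k\|+16\mu\|v-y_k\|\le F(v)-\langle r_k,v\rangle+\varepsilon.\tag{2.6}$$

The $f_k$ form a play, so some convex combination $f$ of them has $\|f\|\le\tau(Z)$. Since $f$ vanishes on $X_n$, we have $|\langle f,u\rangle|\le\delta$. Hence $\langle f_k,u\rangle\ge-\delta$ for some $k$, and $v=u+\delta U^{-1}f_k$ satisfies $\langle r_k,v\rangle\ge0$. For $\delta\le1$, (2.5) and (2.6) give
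$$F(y_m)\le\omega(\delta)+\alpha\delta(\|u\|+1)+\varepsilon,\qquad\omega(t):=\sup_{\|x-u\|\le t}\sum_j\big(\varphi_j(x)-\varphi_j(u)\big).\tag{2.7}$$
In cases (a), (b), (c) we have $\omega(t)=O(t)$, $o(t)$, $O(t^2)$ respectively. Therefore
$$\limsup F(y_m)/\alpha\le0.\tag{2.8}$$

The rest of the proof uses only (2.3) and (2.8). Any points $z$ with $\limsup F(z)/\alpha\le0$ converge to $u$. Indeed, $\limsup\|z\|\le\|u\|$ and $\varphi_j(z)-\varphi_j(u)=O(\alpha^{1-\lambda_j})$. So every weak cluster point lies in $Q$ and has norm at most $\|u\|$, and thus equals $u$. The Kadec–Klee property gives $z\to u$. In particular, $y_m\to u$.

Let $\tilde x\in V_m\cap K$ satisfy $\langle B(\tilde x),v-\tilde x\rangle\ge0$ for all $v\in V_m\cap K$. Taking $v=y_m$ and using (2.4), we get $F(\tilde x)\le F(y_m)+\varepsilon$ eventually. Hence $\tilde x\to u$. So $\tilde x$ is eventually interior to $K$, and then it solves (1.3). Thus eventually
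$$x^h_{\alpha,n,m}=\tilde x,\qquad F(x^h_{\alpha,n,m})\le F(y_m)+\varepsilon,\tag{2.9}$$
and the theorem follows. ■

Several ingredients come from convex minimization. Subspace searches along a sum of normalized gradients go back to Nemirovski [15]; see [9, 18] for recent Euclidean versions. The shift of $u$ leading to (2.7) follows Nesterov [17, §3.2]. The nonsmooth term in (2.1) is a dry friction as in [1], and acceleration without accumulation of gradient errors appears in [7]. Games related to $\tau_m$ occur in [4, 14].

The exponent $q$ below is the known optimal exponent for function values in $\ell_s$ [11, 16]; see [8] for regularized objectives. Those lower bounds use a different functional for each accuracy. What we add is the joint threshold in $\gamma_n$, $m$ and $\alpha$ for strong convergence of (1.3) on one fixed problem.

**Lemma 1.** *(i) Under (1.4), every play of the standard strategy satisfies*
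$$\|f_0+\dots+f_m\|\le c_X(m+1)^{1/s'},\qquad c_X=2m_U^{-1/s}.$$
*Hence $\tau_m\le\tau(Z)\le c_X(m+1)^{-1/s}$.*

*(ii) If $\ell_s$, $2\le s<\infty$, is a quotient of $X$, there is $c\in(0,1]$ such that every strategy has a play with*
$$\operatorname{dist}(0,\operatorname{conv}\{f_k\})\ge c(m+1)^{-1/s},\qquad\sum_k|\langle f_k,x\rangle|^s\le\|x\|^s\quad\forall x\in X.$$

*Proof.* (i) Let $S_k=f_0+\dots+f_k$, $S_{-1}=0$, and suppose $M=\max_k\|S_k\|>0$. By convexity, the definition of $Z_k$, and (1.4) scaled to the ball of radius $M$,
$$\tfrac12\|S_k\|^2-\tfrac12\|S_{k-1}\|^2\le\langle f_k,U^{-1}S_k-U^{-1}S_{k-1}\rangle\le M(m_UM)^{-1/(s-1)}.$$
Summation gives $M^{s'}\le2(m+1)m_U^{-1/(s-1)}$.

(ii) Let $T:X\to\ell_s$ be surjective with $\|T\|\le1$, so that $\|T^*\phi\|\ge c\|\phi\|$ for some $c>0$. Choose successively unit vectors $\phi_k\in\ell_{s'}$ which annihilate $TZ_k$ and have disjoint finite supports. Any $\dim Z_k+1$ unused coordinates allow this. Put $f_k=T^*\phi_k$. Both inequalities follow from disjointness and Hölder's inequality. ■

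**Lemma 2.** *Assume (1.4), $R\ge\|u\|+1$ and $m\ge1$, and use the standard strategy. Let $\delta=c_X\gamma_n(m+1)^{-1/s}\le1/48$. Suppose that*
$$F(y+z)\le F(y)+\langle F'(y),z\rangle+\rho(\|z\|),\qquad y\in K,\ \|z\|\le1,$$
*where $\rho\ge0$ and $\rho(t)/t^2$ is nonincreasing. Then*
$$F(y_m)\le4(m+1)\rho\big(64\delta/(m+1)\big)+\varepsilon.$$

*Proof.* The numbers $\Delta_k=F(y_k)-\varepsilon$ are nonincreasing, and we may suppose $\Delta_m>0$. Put $a_k=-\langle f_k,u\rangle$. By (2.6) with $v=u$,
$$\Delta_k+\|\nu_k\|+16\mu\|u-y_k\|\le a_k\|r_k\|=\langle r_k,y_k-u\rangle.\tag{2.10}$$
Hence $a_k>0$ and $\|r_k\|>16\mu$. Since $S_m\in X_n^\perp$, Lemma 1 gives $\sum a_k\le(m+1)\delta$. So at most $(m+1)/8$ of the $a_k$ exceed $8\delta$. Call $k<m$ *good* if $a_k,a_{k+1}\le8\delta$. The number $M$ of good indices is at least $m-(m+1)/4\ge(m+1)/4$.

Let $k$ be good, and put $d=\|r_{k+1}-r_k\|$ and $G=\|F'(y_{k+1})-F'(y_k)\|$. As $r_{k+1}$ annihilates $U^{-1}r_k$, we have $\|r_k\|\le d$, and so $\|r_{k+1}\|\le2d$. By (2.2) and (2.10),
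$$d\le G+4\mu+\|\nu_k\|+\|\nu_{k+1}\|\le G+d/4+24\delta d.$$
Thus $d\le4G$ and $\Delta_k\le32\delta G$.

For $\theta\in(0,1]$ choose $z$ with $\|z\|=32\delta\theta$ and $\langle F'(y_{k+1})-F'(y_k),z\rangle=G\|z\|$. By convexity and (2.5),
$$F(y_{k+1})+\langle F'(y_{k+1}),z\rangle\le F(y_k+z)\le F(y_k)+\langle F'(y_k),z\rangle+\rho(\|z\|).$$
Consequently $\Delta_{k+1}\le(1-\theta)\Delta_k+\rho(32\delta\theta)$.

At the $i$-th good index $k$, take $\theta=2/(i+1)$ and write $b_i=\Delta_{k+1}$, with $b_0=\Delta_0$. Since $i\le m$ and $\rho(t)/t^2$ is nonincreasing,
$$i(i+1)b_i\le(i-1)i\,b_{i-1}+(m+1)^2\rho\big(64\delta/(m+1)\big).$$
Sum over $i\le M$, and use $\Delta_m\le b_M$ and $M+1\ge(m+1)/4$. ■

**Theorem 2.** *Assume (1.4) and (2.3), and let (1.5) hold on the ball of radius $R+1$ with a fixed $L$. Use the standard strategy. If*
$$\frac{\gamma_n^\kappa}{\alpha(m+1)^q}\to0\qquad\text{and}\qquad R\gamma_n(m+1)^{-1/s}\to0,$$
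*then $x^h_{\alpha,n,m}\to u$. The second condition is automatic if $R$ is fixed and $n\to\infty$.*

*Proof.* For $m\ge1$ apply Lemma 2 with $\rho(t)=(N+1)Lt^\kappa+\alpha(2R+1)t$. For $m=0$ apply (2.7). In both cases
$$F(y_m)\le C\gamma_n^\kappa(m+1)^{-q}+C\alpha R\gamma_n(m+1)^{-1/s}+\varepsilon,$$
which gives (2.8). ■

We now show that other choices of trial spaces cannot do better. A *method with $m$ evaluations* chooses, deterministically and in turn, subspaces $V_0,\dots,V_m$ containing $X_n$. Their dimensions have a finite bound, which may depend on the parameters but not on the data. Before choosing $V_{k+1}$, the method learns all numbers $\langle A_j^h(x),v\rangle$ with $x,v\in V_k$. It also learns the functionals $A_j^h(y)$ at one point $y\in V_k$ of its choice. Its output is the solution of (1.3) on $V_m$. The rule above is such a method.

**Theorem 3.** *Let $\alpha_n,h_n,\Gamma_n$ be positive null sequences. For each $n$, fix a method with $m_n$ evaluations and parameters $\alpha_n,h_n$, and call its output $x_n$. Assume one of the following:*

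*(a) $\Theta_n=\Gamma_n\tau_{m_n}/\alpha_n$ does not tend to $0$;*

*(b) $\ell_s$ is a quotient of $X$, $2\le s<\infty$, $1<\kappa\le2$, and $\Theta_n=\Gamma_n^\kappa(m_n+1)^{-q}/\alpha_n$ does not tend to $0$. If $\kappa=2<s$, assume moreover that $\Theta_n$ is unbounded.*

*Then there are a problem (1.1) with a unique solution $u\ne0$, data satisfying (1.2), and indices $n_1<n_2<\cdots$ such that*
$$\gamma_{n_b}\le\Gamma_{n_b}\quad\text{for all }b,\qquad\liminf_{b\to\infty}\|x_{n_b}-u\|>0.$$
*The functionals are Lipschitz, and in case (b) they satisfy (1.5) on $X$.*

*Proof.* We take $\varphi_1=\dots=\varphi_N=0$, with exact data, and build $\varphi_0$ from infinitely many blocks. Each block uses the shifted maximum and local smoothing of [11].

*Step 1. Constants.* In case (a) put $\kappa=1$, $s=2$ and $d=\tau_{m_n}/2$. In case (b) put $d=c(m_n+1)^{-1/s}$, with $c$ from Lemma 1. At stage $b$, an index $n$ determines
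$$m=m_n,\qquad a=\Gamma_nd/600,\qquad r=a/(3m+3),\qquad\sigma=r^{\kappa-1}.$$
If $\kappa=2<s$, we take $\sigma=2^{-b}r$ instead. The ratio $r^{\kappa-1}a/\alpha_n$ is a fixed positive multiple of $\Theta_n$. So there is $\beta\in(0,1]$ such that, for each $b$, infinitely many $n$ satisfy
$$\sigma a>16\beta\alpha_n.\tag{2.11}$$

Let $\zeta(t)=\sqrt{1+t^2}-1$ and $\chi(t)=30\zeta(\max\{2-t,0\})$. The function $\chi$ is convex and nonnegative, and $\chi,\chi'$ are $30$-Lipschitz. Also $\chi=0$ on $[2,\infty)$, $\chi\ge12$ on $(-\infty,1]$, and $\chi\le65$ on $[-1,\infty)$.

Put $X_\infty=\bigcup X_n$. Fix a unit vector $u_0\in X_\infty$ and unit functionals $y_1^*,y_2^*,\dots$ that separate the points of $X$. Finite or infinite families of blocks will be combined by
$$\mathcal S(\psi_1,\psi_2,\dots)=\mathbb E\sup_i\pi_i\psi_i\ \text{ in case (a)},\qquad\mathcal S(\psi_1,\psi_2,\dots)=\sum_i\sigma_i\psi_i\ \text{ in case (b)}.$$
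Here the $\pi_i$ are independent random variables, uniform on $[1/2,1]$. A subscript on $a,r,\sigma$ indicates the stage.

*Step 2. Preparing stage $b$.* Suppose $u_{b-1}\in X_\infty$ and $\psi_1,\dots,\psi_{b-1}$ are constructed. Put
$$\eta_b=\tfrac13\,2^{-b}\min\{1,h_{n_1},\dots,h_{n_{b-1}}\},\qquad\zeta_b(x)=\eta_b\zeta(\langle y_b^*,x-u_{b-1}\rangle).$$
Let $W$ be the span of $u_{b-1}$ and of all spaces $W_k$ of the earlier stages. Let $Y$ be the common kernel of $y_1^*,\dots,y_b^*$ and of all functionals $w,f_k$ of the earlier stages. The induction hypothesis is
$$\psi_1,\dots,\psi_{b-1},\ \zeta_1,\dots,\zeta_b\ \text{ vanish on }u_{b-1}+Y.\tag{2.12}$$

Since $Y^\perp$ is finite-dimensional, there is $l$ with $\|x^*\|\le2\|x^*|_{X_l}\|$ for all $x^*\in Y^\perp$. For $f\in X_l^\perp$ and $x^*\in Y^\perp$ this gives $\|x^*\|\le2\|f-x^*\|$, so $\|f\|\le3\|f-x^*\|$. Therefore
$$\|f|_Y\|=\operatorname{dist}(f,Y^\perp)\ge\|f\|/3,\qquad f\in X_l^\perp.\tag{2.13}$$
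As $Y$ is closed and of finite codimension, $Y\cap X_\infty$ is dense in $Y$. Choose a unit $w\in(W+X_l)^\perp$. By (2.13) there is $z\in Y\cap X_\infty$ with $\|z\|\le7$ and $\langle w,z\rangle\ge2$.

Now take $n=n_b$ satisfying (2.11), larger than $l$ and the earlier indices, and so large that:

- $z,u_{b-1}\in X_n$ and $\Gamma_n\le\beta^2/2$;
- each of $\Gamma_n,a,r$ is at most $1/300$ of its value at the previous stage, if there is one;
- in case (b), $\sigma\le\eta_b$.

*Step 3. The block.* Let $c_k=3a-3kr\in(2a,3a]$ for $0\le k\le m$. On $\mathbb R^{m+1}$ define
$$H(t)=\max\{0,c_0-t_0,\dots,c_m-t_m\},\qquad\Psi(t)=\min_{t'}\Big\{H(t')+\frac{\|t-t'\|_s^2}{2r}\Big\}.$$
Like $H$, the function $\Psi$ is convex, nonnegative, nonincreasing in each coordinate, and $1$-Lipschitz in the maximum norm. By the optimality condition, the minimizer satisfies $\|t-t'\|_s\le r$. Hence $H-r\le\Psi\le H$. The gradient of $\frac12\|\cdot\|_s^2$ is $(s-1)$-Lipschitz from $\ell_s$ to $\ell_{s'}$, so that of $\Psi$ is $(s-1)/r$-Lipschitz.

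For $f_0,\dots,f_m$ of norm at most $1$, set
$$t_k(x)=\langle f_k,x\rangle-a\chi(\langle w,x\rangle/\beta),\qquad\psi_b(x)=\Psi(t(x)).$$
The $t_k$ are concave, so $\psi_b$ is convex. It is also $2$-Lipschitz and continuously differentiable.

Let $\psi_{b,k}$ be obtained by omitting from $H$ the terms of index greater than $k$. It depends only on $f_0,\dots,f_k$, and
$$\psi_b=\psi_{b,k}\ \text{ near every }x\text{ annihilated by }f_k,\dots,f_m.\tag{2.14}$$
Indeed, for $i>k$ we have $t_i(x)=t_k(x)$ and $c_i\le c_k-3r$. So the omitted terms do not affect $H$ within distance $3r/2$ of $t(x)$, while both minimizers lie within $r$ of the argument. The same reasoning applies to any two truncations.

Run the $n$-th method. When it names $V_k$, put $W_k=W+V_0+\dots+V_k$ and take $f_k\in W_k^\perp$ with $\|f_k\|\le1$. Answer its questions with the derivative of
$$\mathcal S(\psi_1,\dots,\psi_{b-1},\psi_{b,k})+\zeta_1+\dots+\zeta_b.$$
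By (2.14) for truncations, this functional reproduces the earlier answers of the run. The dimensions of the $W_k$ are bounded independently of the $f_k$. Thus $Z_k=W_k$ is a strategy. Fix a play whose convex hull is at distance at least $d$ from $0$. It exists by the definition of $\tau_m$ in case (a); in case (b) take the play of Lemma 1(ii). In case (b) we also keep the supports of the $\phi_k$ disjoint from those of the earlier stages. This defines $\psi_b$.

By (2.13), separation in $Y^*$ and density, there is a unit $e\in Y\cap X_\infty$ with $\langle f_k,e\rangle\ge d/4$ for all $k$. Put $u_b=u_{b-1}+\Gamma_ne/2$. Then $\langle f_k,u_b\rangle\ge75a$ and $|\langle w,u_b\rangle|\le\beta$. So $t_k(u_b)\ge10a$ and $\psi_b(u_b)=0$. This gives (2.12) for the next stage.

Since $f_m$ vanishes on $W_m$, and $w$ and all $f_k$ vanish on $W$, we also have
$$\psi_b(x)\ge a+a\chi(\langle w,x\rangle/\beta)\ \text{ on }W_m,\qquad\psi_b\le68a\ \text{ on }W.\tag{2.15}$$

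*Step 4. The functional.* The $u_b$ converge to a point $u$ with $\|u-u_{b-1}\|\le\Gamma_{n_b}\le1/2$. Hence $u\ne0$ and $\operatorname{dist}(u,X_{n_b})\le\Gamma_{n_b}$. All $\psi_b$ and $\zeta_b$ vanish at $u$. Therefore
$$\varphi_0=\mathcal S(\psi_1,\psi_2,\dots)+\sum_b\zeta_b$$
is convex, nonnegative and Lipschitz. Its only zero is $u$, because the $y_b^*$ separate points. The derivative of $\sum\zeta_b$ is bounded and Lipschitz, so it remains to examine $\mathcal S$.

In case (a), the $f_k$ of stage $b$ vanish on $X_{n_b}$, and so for fixed $y$
$$|\psi_b(x+y)-\psi_b(x)|\le\operatorname{dist}(y,X_{n_b})+30a_b\|y\|/\beta\to0\quad(b\to\infty).\tag{2.16}$$
In particular $\psi_b\to0$ pointwise. If some $\psi_b(x)>0$, then almost surely one term $\pi_i\psi_i(x)$ exceeds the supremum of the others. The supremum then equals $\pi_i\psi_i$ near $x$. If all $\psi_b(x)=0$, then all $\psi_b'(x)=0$, and (2.16) gives $\sup_b\psi_b(x+ty)=o(t)$. By dominated convergence, $\mathcal S$ is Gâteaux differentiable everywhere.

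In case (b), Lemma 1(ii) and $a(m+1)^{1/s}\le\Gamma_n/600$ show that the map $t:X\to\ell_s^{m+1}$ is $2$-Lipschitz and has a $1$-Lipschitz derivative. Hence
$$\|\psi_b'(x)-\psi_b'(y)\|\le C\min\{1,\|x-y\|/r_b\},$$
with $C$ independent of $b$. If $\kappa<2$, the geometric decay of $r_b$ gives $\sum_br_b^{\kappa-1}\min\{1,t/r_b\}\le C't^{\kappa-1}$, which proves (1.5). If $\kappa=2<s$, then (1.5) follows from $\sum\sigma_b/r_b=1$. If $\kappa=s=2$, then
$$\begin{aligned}r_b\big(\psi_b(x+y)-\psi_b(x)-\langle\psi_b'(x),y\rangle\big)&\le\tfrac12\|t(x+y)-t(x)\|_2^2+15r_ba_b\|y\|^2/\beta^2\\&\le\sum_k\langle f_k,y\rangle^2+\Gamma_{n_b}\|y\|^2.\end{aligned}$$
The supports of all stages are disjoint, so the sum over $b$ is at most $2\|y\|^2$. For a convex functional, such a bound implies that the derivative is Lipschitz.

*Step 5. Failure of convergence.* For $n=n_b$ let $A_0^h$ be the derivative of
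$$\tilde\varphi_b=\mathcal S(\psi_1,\psi_2,\dots)+\sum_{i\le b}\zeta_i\ \text{ in case (a)},\qquad\tilde\varphi_b=\sum_{i\le b}(\sigma_i\psi_i+\zeta_i)\ \text{ in case (b)}.$$
Its error is at most $3\sum_{i>b}\eta_i\le h_{n_b}$, so (1.2) holds. For other $n$ use exact data.

In case (a), (2.15) shows that on the space $W_m$ of stage $b$ we have $\pi_b\psi_b\ge a_b/2$, whereas $\psi_i\le68a_i\le a_b/4$ for $i>b$. So the later blocks do not affect $\tilde\varphi_b$ near $W_m$. In both cases, by (2.14), the method therefore receives exactly the answers of Step 3. Its output $x=x_{n_b}$ minimizes $\tilde\varphi_b+\frac{\alpha_n}2\|\cdot\|^2$ on $V_m\subset W_m$.

Suppose $\|x-u_{b-1}\|\le\beta$. Then $\langle w,x\rangle\le\beta$, and (2.15) gives $\tilde\varphi_b(x)\ge13\sigma a/2$. The point $v=u_{b-1}+\beta z\in X_n$ has $t(v)=0$. By (2.12), $\tilde\varphi_b(v)\le3\sigma a$. Since $\|v-x\|\le8\beta$ and $\|v\|+\|x\|\le12$, minimality of $x$ yields
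$$3\sigma a\le\frac{\alpha_n}2\big(\|v\|^2-\|x\|^2\big)\le48\beta\alpha_n.$$
This contradicts (2.11). So $\|x_{n_b}-u_{b-1}\|>\beta$ for every $b$, while $u_{b-1}\to u$. ■

We can now describe the parameter choices that need no information on the solution.

**Corollary.** *Let $\alpha_n\to0$ and $0<h_n=o(\alpha_n)$.*

*(i) Methods with $m_n$ evaluations that converge for every solvable problem (1.1) and all data (1.2) exist if and only if $\tau_{m_n}=O(\alpha_n)$.*

*(ii) Let $X$ satisfy (1.4) and have $\ell_s$ as a quotient. Then the condition in (i) reads $\liminf\alpha_n(m_n+1)^{1/s}>0$. For the class of problems satisfying (1.5) on $X$, with a given $\kappa\in(1,2]$, the necessary and sufficient condition is $\liminf\alpha_n(m_n+1)^q>0$. In both cases trial spaces of dimension at most $\dim X_n+3$ suffice.*

*Proof.* Since $\gamma_n\to0$, sufficiency follows from Theorem 1, Lemma 1 and Theorem 2. In the last of these, let $R\to\infty$ so slowly that also $R\le(m_n+1)^{1/s}$. If a condition fails, choose $\Gamma_n\to0$ so slowly that $\Theta_n$ is unbounded, and apply Theorem 3. The form of (i) stated in (ii) comes from Lemma 1. ■

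The last theorem gives convergence rates.

**Theorem 4.** *Assume (1.4) and (2.3) with $R$ fixed, and use the standard strategy. Suppose that for $x$ near $u$:*

*(i) $\|A_j(x)\|\le L\|x-u\|$ for all $j$;*

*(ii) $\langle U(u),u-x\rangle\le C_0\big(\varphi_0(x)-\varphi_0(u)\big)^{1/2}$.*

*Put $\bar\gamma=\gamma_n(m+1)^{-1/s}$. If $U$ and all $A_j$ are Lipschitz on the ball of radius $R+1$, one may instead put $\bar\gamma=\gamma_n(m+1)^{-1/2-1/s}$. If $\bar\gamma^2/\alpha\to0$, then*
$$\|x^h_{\alpha,n,m}-u\|^s=O\big(\alpha+\bar\gamma^2/\alpha+(h/\alpha)^{s'}\big).$$
*In particular, for $\alpha$ of exact order $h^{s/(2s-1)}+\bar\gamma$,*
$$\|x^h_{\alpha,n,m}-u\|=O\big(h^{1/(2s-1)}+\bar\gamma^{1/s}\big).$$

*Proof.* Scaling and integrating (1.4) gives $D(v,y)\ge c_R\|v-y\|^s$ on $K$, with $c_R>0$. By Young's inequality, $\varepsilon=O(\alpha(h/\alpha)^{s'})$.

For either choice of $\bar\gamma$ we have $\gamma_n(m+1)^{-1/s}\to0$, because $\bar\gamma\to0$ and $\gamma_n\le\|u\|$. Use (2.7) for the first choice and for $m=0$. Otherwise use Lemma 2 with $\rho(t)=Ct^2$. In each case $F(y_m)\le C(\bar\gamma^2+\alpha^2)+\varepsilon$. Thus (2.8) holds, so $x=x^h_{\alpha,n,m}\to u$ and (2.9) applies. With $E=\varphi_0(x)-\varphi_0(u)$, condition (ii) gives eventually
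$$F(x)\ge E-\alpha C_0\sqrt E+\alpha D(x,u)\ge\alpha c_R\|x-u\|^s-\alpha^2C_0^2/4.$$
Comparison with (2.9) proves the estimate. ■

**Remarks.** 1. In [19, Theorem 3], $A_0$ is continuously differentiable, $U(u)=A_0'(u)^*z$, and $\|A_0(x)-A_0'(u)(x-u)\|\le C\|A_0(x)\|$ near $u$. These assumptions imply (ii). Indeed, they give $\langle U(u),u-x\rangle\le(1+C)\|z\|\|A_0(x)\|$. If $L_0$ is a local Lipschitz constant of $A_0$, evaluating $\varphi_0$ at $x-U^{-1}A_0(x)/L_0$ gives $\|A_0(x)\|^2\le2L_0(\varphi_0(x)-\varphi_0(u))$.

The rates in [19] contain $h+\gamma_n$ to a power at most $\lambda_1/(s+\lambda_1(s-1))$, which is less than $1/(2s-1)$. Under (i), Theorem 4 improves both exponents already for $m=0$. It also drops the assumption of [19] that the data map $X_n$ into $X_n^*$. Condition (ii) is a variational source condition in the spirit of [12], where the rate $h^{1/3}$ appears in Hilbert space. We do not claim that our exponent of $h$ is optimal; see [13] for rates in Hilbert space under stronger smoothness.

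2. In Theorem 3, the bound $\gamma_n\le\Gamma_n$ is obtained along the indices where convergence fails, not for all $n$. This is the converse that matches Theorems 1 and 2, which apply along arbitrary sequences of indices. For $\kappa=2<s$ we leave open the case where $\Theta_n$ is bounded but does not tend to $0$. The Corollary is not affected by this.

## 3. AN APPLICATION

Let $X=L^p(0,1)$, $1<p<\infty$, and $s=\max\{2,p\}$. We seek the element $u$ of least norm satisfying
$$G_i(x)\le b_i,\qquad i=1,\dots,l.\tag{3.1}$$
The $G_i$ are continuous, convex and Gâteaux differentiable, with derivatives bounded on bounded sets. We assume that some $\bar x$ satisfies (3.1) strictly, and that numbers $b_i^h$ with $|b_i^h-b_i|\le h$ are given. Take $N=0$ and
$$\varphi_0(x)=\frac12\sum_i\max\{0,G_i(x)-b_i\}^2,\qquad A_0^h(x)=\sum_i\max\{0,G_i(x)-b_i^h\}\,G_i'(x).$$
The operator $A_0^h$ is the derivative of a convex functional, and (1.2) holds. Condition (i) of Theorem 4 holds because the $G_i$ are locally Lipschitz.

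By the Kuhn–Tucker theorem, there are $\theta_i\ge0$ with $U(u)=-\sum\theta_iG_i'(u)$ and $\theta_i(G_i(u)-b_i)=0$. Hence
$$\langle U(u),u-x\rangle\le\sum_i\theta_i\big(G_i(x)-b_i\big)\le\Big(2\sum_i\theta_i^2\Big)^{1/2}\varphi_0(x)^{1/2},$$
which is condition (ii). Choose $R=\|\bar x\|+1$, $\alpha=h^{s/(2s-1)}$ and $m\ge\alpha^{-s}$. Then $\bar\gamma\le\|u\|\alpha$, and Theorem 4 gives
$$\|x^h_{\alpha,n,m}-u\|=O\big(h^{1/(2s-1)}\big)\qquad(h\to0)$$
for every choice of $n=n(h)$, on trial spaces of dimension at most $\dim X_n+3$.
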